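\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Sectors and Triangles in the Aerodynamic\\Newton Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lokutsievskiy--Zelikin equation for the Maxwell stratum of a body of least resistance is derived from the areas of a circular sector and a triangle, without Hessian measures. Short proofs of the theorems on passage to the limit and on the modulus of the gradient are also given.
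\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton asked which solid of revolution of given base and height is slowed down least by a medium of non-interacting particles. If the exposed surface of a body is the graph of a convex function $u$ over a base $\Omega$, his model gives the resistance
\begin{equation}
\label{eq:J}
	J(u)=\int_\Omega\frac{dx}{1+|u'(x)|^2}.
\end{equation}
Three centuries later the problem was taken up without rotational symmetry. A minimizer exists \cite{BFK}, but it is not a solid of revolution even when $\Omega$ is a disc, because its smooth parts must be developable \cite{Brock}. A recent survey is \cite{Survey}.

This led to the study of bodies whose side surface is developable by construction. Lachand-Robert and Peletier \cite{LRP} considered convex hulls of the base and a set in a parallel plane. Wachsmuth \cite{Wachsmuth} considered convex hulls of the base and curves in vertical planes, and computed the curves from a one-dimensional variational problem. For a single such curve, called the Maxwell stratum, Lokutsievskiy and Zelikin \cite{LZ1} found that the Legendre transform of an optimal curve obeys a rational second-order differential equation. The locally optimal bodies of \cite{LZ2} are built from solutions of this equation. (They are not optimal among all convex bodies \cite{LWZ}.)

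The derivation in \cite{LZ1} rewrites \eqref{eq:J} as an integral against a Hessian measure of the conjugate function $u^*$. It then finds the Hessian measure of a maximum of two smooth functions from a Steiner-type formula, and transforms the resulting differential form along a curve in the dual plane. In \cite[\S4]{LZ2} the computation is extended to nonsmooth strata by Green's formula for a region bounded by four Lipschitz curves. We know of no other derivation of this equation.

We replace all these steps by one observation: \emph{in each half of the disc, the set where $\partial u/\partial x_1$ exceeds a given number is a circular sector with a triangle removed or added}. Its area can be written down at once, for smooth and nonsmooth strata alike, and Fubini's theorem then gives the resistance.

\section{Statement of the problem}

Fix $M>0$ and a compact convex set $\Omega\subset\R^n$ with interior points. The class $C_M$ consists of the closed convex functions that equal $+\infty$ outside $\Omega$, do not exceed $M$ on $\Omega$, and have minimum $0$. Newton's problem is to minimize $J$ over $C_M$.

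\begin{defn}
Let $\Omega$ be the unit disc in $\R^2$. A \emph{stratum} is a continuous convex function $g:[-1,1]\to[0,M]$ with $\min g=0$. It determines a function $u\in C_M$, even in $x_2$, by
\begin{equation}
\label{eq:hull}
	u(x)=\min\big\{(1-\lambda)g(s)+\lambda M:\ x=(1-\lambda)(s,0)+\lambda y\big\},
\end{equation}
where $|s|\le1$, $y\in\Omega$ and $0\le\lambda\le1$. These functions form the class $C_M^m$.
\end{defn}

In the notation of \cite{LZ1}, $u=(\delta_\Omega+M)\vee u_0$ and $g(s)=u_0(s,0)$. We prove three theorems of that paper.

\begin{enumerate}
	\item \emph{The equation of the Maxwell stratum} \cite[Theorem 6]{LZ1}. We regard this as the main theorem of \cite{LZ1}. Its proof, in \S\S\ref{sec:legendre}--\ref{sec:maxwell}, is the contribution of this note.
	\item \emph{Passage to the limit} \cite[Theorem 2]{LZ1}. This is the other result announced there as new. In \S\ref{sec:limit} we point out that a classical argument proves it in a few lines.
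	\item \emph{The modulus of the gradient} \cite[Theorem 4]{LZ1}, which goes back to \cite{BFK}. In \S\ref{sec:gradient} we keep the known construction and simplify its verification.
\end{enumerate}

The three proofs are independent of one another. From convex analysis we use only textbook facts \cite{Rockafellar}. A convex function is locally Lipschitz and almost everywhere differentiable in the interior of its domain, and its subdifferential is monotone. For a closed proper convex function $h$ with conjugate $h^*(p)=\sup_x(\langle p,x\rangle-h(x))$, one has $h^{**}=h$, and the supremum is attained exactly at the points of $\partial h^*(p)$.

\section{Legendre's transformation of a stratum}
\label{sec:legendre}

In this section and the next, $\Omega$ is the unit disc. As in \cite{LZ1}, we describe a stratum by the function
\begin{equation}
\label{eq:v}
	v(p)=M+g^*(p)=M+\max_{|s|\le1}\big(ps-g(s)\big),\qquad p\in\R.
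\end{equation}
Conjugation reverses inequalities and takes the constant $c$ on $[-1,1]$ to $|p|-c$. Also $g^*(0)=-\min g$. Hence \eqref{eq:v} is a bijection between strata and convex functions $v:\R\to\R$ such that
\begin{equation}
\label{eq:adm}
	v(0)=M,\qquad |p|\le v(p)\le|p|+M.
\end{equation}
In particular $v>0$, and we may put
\[
	\theta(p)=\arccos\frac{p}{v(p)}\in[0,\pi],\qquad e(p)=\big(\cos\theta(p),\sin\theta(p)\big).
\]
The angle $\theta$ is nonincreasing, because $p/v$ is locally Lipschitz and, almost everywhere,
\[
	\Big(\frac pv\Big)'=\frac{v-pv'}{v^2}=\frac{M-g(v')}{v^2}\ge0.
\]

\section{Maxwell's stratum}
\label{sec:maxwell}

\begin{thm}[Lokutsievskiy, Zelikin \cite{LZ1}]
\label{thm:main}
Let $u$ minimize $J$ over $C_M^m$. Suppose that its stratum $g$ is of class $C^2$, with $g''>0$, on an interval $(\alpha,\beta)\subset[-1,1]$. Then on the interval $I=g'\big((\alpha,\beta)\big)$ the function $v=M+g^*$ satisfies
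\begin{equation}
\label{eq:ode}
	v''=\frac{v-pv'}{p^2-v^2}+\frac{2vv'^2}{v^2+1}+\frac{v(v'^2-1)}{2(p^2-v^2)}.
\end{equation}
\end{thm}

Nothing is assumed about the smoothness of $g$ outside $(\alpha,\beta)$. The proof rests on the following lemma, which holds for every stratum.

\begin{lemma}
\label{lm:area}
Let $u\in C_M^m$. Then $|u'|=v(u_{x_1})$ almost everywhere in $\Omega$, and whenever $v'(p)$ exists,
\begin{equation}
\label{eq:area}
	\area\{x\in\Omega:\ u_{x_1}(x)>p\}=\theta(p)-v'(p)\sin\theta(p).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it is enough to consider the open upper half-disc. Let $x$ be a point of it where $u$ is differentiable. Put $q=u_{x_1}(x)$ and $r=|u'(x)|$, and let $\ell\le u$ be the affine function tangent to $u$ at $x$.

Take $s,y,\lambda$ attaining the minimum in \eqref{eq:hull}. Since $x_2>0$, we have $\lambda>0$ and $y_2>0$. A nonconstant convex function has no interior maximum, so $u(x)<M$ and $\lambda<1$. We know that $\ell\le M$ on $\Omega$ and $\ell(\cdot,0)\le g$. The equality $\ell(x)=u(x)$ therefore forces
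\[
	\ell(y)=M,\qquad \ell(s,0)=g(s).
\]
By the first equality, the nonconstant function $\ell$ attains its maximum over the disc at $y$. Hence $|y|=1$, $\ell(z)=M-r+r\langle y,z\rangle$ and $q=ry_1$. By the second, the inequality $M-r+qt\le g(t)$, $|t|\le1$, is an equality at $t=s$. By \eqref{eq:v} this means that $r=v(q)$ and $s\in\partial v(q)$. This proves the first assertion. It also gives $y=e(q)$, so that
\[
	x\text{ lies on the segment from }(s,0)\text{ to }e(q),\qquad s\in\partial v(q),\quad 0<\theta(q)<\pi.
\]

Now fix $p$. If $\theta(p)=0$, then $q<p$ for every such $x$, and if $\theta(p)=\pi$, then $q>p$ for every such $x$. In both cases \eqref{eq:area} holds. Otherwise the segment from $P=(v'(p),0)$ to $e(p)$ cuts the half-disc into two convex pieces, which we take closed. If $q>p$, then $s\ge v'(p)$ and $\theta(q)\le\theta(p)$. So $(s,0)$ and $e(q)$ both lie in the right piece, and hence so does $x$. If $q\le p$, then in the same way $x$ lies in the left piece.

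Thus the area in \eqref{eq:area} is twice that of the right piece. That piece is the sector of angle $\theta(p)$ with the triangle with vertices $0,P,e(p)$ removed (if $v'(p)\ge0$) or added (if $v'(p)<0$). Its area is $\frac12\theta(p)-\frac12v'(p)\sin\theta(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First take any $u\in C_M^m$ and put $F(p)=1/(1+v(p)^2)$. Since $v\ge|p|$ and $|v'|\le1$, the Lipschitz function $F$ vanishes at infinity and $|F'|\le1/(1+p^2)$. Lemma~\ref{lm:area} and Fubini's theorem give
\begin{equation}
\label{eq:fubini}
	J(u)=\int_\Omega F(u_{x_1})\,dx=\int_\Omega\int_{-\infty}^{u_{x_1}(x)}F'(p)\,dp\,dx
	=\int_\R F'\,(\theta-v'\sin\theta)\,dp.
\end{equation}
That is,
\begin{equation}
\label{eq:lagr}
	J(u)=\int_\R\big(av'^2-bv'\big)\,dp,\qquad
	a(p,v)=\frac{2\sqrt{v^2-p^2}}{(1+v^2)^2},\quad
	b(p,v)=\frac{2v\arccos(p/v)}{(1+v^2)^2}.
\end{equation}

Now let $u$ be the minimizer. For $p\in I$ the maximum in \eqref{eq:v} is attained only at $s=(g')^{-1}(p)$, and $|s|<1$. Therefore $v'=(g')^{-1}$ on $I$, so $v\in C^2(I)$ and $v''>0$ there. Moreover,
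\[
	v(p)>M\pm p-g(\pm1)\ge\pm p\quad\text{on }I,\qquad
	v(p)\le M+ps<M+|p|\quad\text{on }I\setminus\{0\}.
\]
Consequently, if $\varphi$ is smooth with compact support in $I\setminus\{0\}$ and $|t|$ is small, then $v+t\varphi$ is convex and satisfies \eqref{eq:adm}. It thus corresponds to an element of $C_M^m$, whose resistance is again given by \eqref{eq:lagr}. The coefficients $a,b$ are smooth where $v>|p|$. So on $I\setminus\{0\}$ the Euler--Lagrange equation $\frac{d}{dp}(2av'-b)=a_vv'^2-b_vv'$ holds, which simplifies to
\[
	2av''+2a_pv'+a_vv'^2-b_p=0.
\]
By continuity it holds on all of $I$. Finally,
\[
	\frac{a_p}{a}=\frac{p}{p^2-v^2},\qquad
	\frac{a_v}{a}=-\frac{v}{p^2-v^2}-\frac{4v}{1+v^2},\qquad
	\frac{b_p}{a}=\frac{v}{p^2-v^2}.
\]
Dividing by $2a$, we get
\[
	v''=\frac{2vv'^2}{1+v^2}+\frac{v+vv'^2-2pv'}{2(p^2-v^2)},
\]
and this is \eqref{eq:ode}.
\end{proof}

\begin{remark}
On the interval where $v>|p|$ we have $\theta'=(pv'-v)/(v\sqrt{v^2-p^2})$ almost everywhere, and outside it $\theta$ equals $0$ or $\pi$. Integrating the term $F'\theta$ in \eqref{eq:fubini} by parts gives
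\[
	J(u)=\int_{\{v>|p|\}}\left[\frac{2\sqrt{v^2-p^2}\,v'^2}{(1+v^2)^2}-\frac{pv'-v}{v(1+v^2)\sqrt{v^2-p^2}}\right]dp.
\]
This is the functional of \cite{LZ1}, in the nonsmooth generality of \cite[Theorem 3]{LZ2}. The Hessian measure computed in those papers is, up to orientation, the differential of the area $\frac12(\theta-v'\sin\theta)$.
\end{remark}

\section{Passage to the limit}
\label{sec:limit}

From now on $n$ and $\Omega$ are arbitrary. The argument in this section is classical; compare \cite[Theorem 24.5]{Rockafellar} and \cite[Lemma 2.2]{BFK}.

\begin{thm}[{\cite[Theorem 2]{LZ1}}]
Let $u_k,u\in C_M$ and $u_k\to u$ pointwise on $\Int\Omega$. Then, for every bounded continuous $f:\R^n\to\R$, the integrals below are defined and finite, and
\[
	\int_\Omega f(u_k')\,dx\to\int_\Omega f(u')\,dx.
\]
\end{thm}

\begin{proof}
Almost every $x\in\Omega$ is an interior point at which $u$ and all the $u_k$ are differentiable. At such a point, for any vector $\xi$ and small $t>0$, convexity gives
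\[
	\limsup_{k\to\infty}\langle u_k'(x),\xi\rangle\le\lim_{k\to\infty}\frac{u_k(x+t\xi)-u_k(x)}{t}=\frac{u(x+t\xi)-u(x)}{t}.
\]
Letting $t\to0$ and using both $\xi$ and $-\xi$, we obtain $u_k'(x)\to u'(x)$. The integrands are measurable and uniformly bounded, so dominated convergence applies.
\end{proof}

\section{The modulus of the gradient}
\label{sec:gradient}

A function $u\in C_M$ is the supremum over $p\in\R^n$ of the affine functions
\[
	\ell_p(x)=\langle p,x\rangle-u^*(p)=\min_{y\in\Omega}\big(u(y)+\langle p,x-y\rangle\big).
\]
Discard those with $0<|p|<1$, and put
\[
	\tilde u=\sup_{p\in K}\ell_p,\qquad K=\{0\}\cup\{|p|\ge1\}.
\]
This is the conjugate of the function $\conv\max\{u^*(p),|p|u^*(p/|p|)\}$ used in \cite{LZ1}. Indeed, that maximum equals $u^*$ on $K$ and is linear on each radius of the unit ball.

\begin{thm}[{\cite{BFK}, \cite[Theorem 4]{LZ1}}]
If $u\in C_M$, then $\tilde u\in C_M$ and $J(\tilde u)\le J(u)$, with equality only if $\tilde u=u$. In particular, a minimizer of $J$ over $C_M$ has $|u'|\notin(0,1)$ at every interior point of differentiability.
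\end{thm}

The competitor $\tilde u$ and the comparison of $1/(1+r^2)$ with $1-r/2$ come from the cited works. In place of the co-area formula and the monotonicity of the perimeter of convex sets, we integrate along chords, as in Cauchy's surface area formula.

\begin{proof}
Clearly $0=\ell_0\le\tilde u\le u$. If $x\notin\Int\Omega$, choose $\nu\ne0$ with $\langle\nu,x-y\rangle\ge0$ for all $y\in\Omega$. Then $\ell_{p+t\nu}(x)\ge\ell_p(x)$ for $t>0$, and $p+t\nu\in K$ for large $t$. Hence $\tilde u=u$ outside $\Int\Omega$. So $\tilde u\in C_M$, and $E=\{\tilde u<u\}$ is an open subset of $\Omega$.

On a chord of $\Omega$ with ends $y,z\in\partial\Omega$, the total variation of $u$ is $u(y)+u(z)-2\min_{[y,z]}u$. That of $\tilde u$ is at least as large, and at most $2M$. Integrating over the chords parallel to a unit vector $\xi$ gives $\int_\Omega|\langle u',\xi\rangle|\,dx\le\int_\Omega|\langle\tilde u',\xi\rangle|\,dx$. Averaging over $\xi$ then gives
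\begin{equation}
\label{eq:tv}
	\int_\Omega|u'|\,dx\le\int_\Omega|\tilde u'|\,dx<\infty.
\end{equation}

Let both functions be differentiable at $x\in\Int\Omega$. Since $\ell_p(x)\le M-|p|\dist(x,\partial\Omega)$, the supremum defining $\tilde u(x)$ is attained at some $p\in K$, and then $\tilde u'(x)=p$. If $x\notin E$, then $u-\tilde u$ has a minimum at $x$, so $u'(x)=\tilde u'(x)\in K$. If $x\in E$, then $0<|u'(x)|<1$, because $u(x)=\ell_{u'(x)}(x)$. In this case also $|p|\in\{0,1\}$. Otherwise $p$ would be a local, hence global, maximum point of the concave function $q\mapsto\ell_q(x)$, giving $\tilde u(x)=u(x)$.

Now use the identity
\[
	\frac1{1+r^2}=1-\frac r2+\rho(r),\qquad\rho(r)=\frac{r(1-r)^2}{2(1+r^2)}.
\]
Since $\rho(0)=\rho(1)=0$, it yields
\[
	J(u)-J(\tilde u)=\frac12\int_\Omega\big(|\tilde u'|-|u'|\big)\,dx+\int_E\rho(|u'|)\,dx.
\]
The first term is nonnegative by \eqref{eq:tv}. The second is positive unless the open set $E$ is empty.
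\end{proof}

\end{document}
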